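\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,float,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Sequential Taming for SGLD:\\ Exact Deterministic Envelopes from Stochastic Gradients Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A taming denominator computed from the sampled gradient shifts the mean drift of stochastic gradient Langevin dynamics (SGLD). A deterministic envelope avoids the shift, but it has to be supplied in advance. We show that it need not be supplied. For every denominator $\psi(|g|)$ of the usual kind, a stopping rule that sees only sampled gradients returns a vector with mean exactly $\nabla F/D$, where $D=\E\psi(|g|)$ is never computed. For each $q>1$, its $L^q$ norm is at most a universal multiple of that of $g/D$. The expected number of oracle calls is at most $2+\log D$, and the exponent of the logarithm cannot be lowered. The resulting chain is ergodic and consistent under the standard polynomial-growth assumptions, and on convex finite sums of arbitrary growth. Its stationary cost tends to one gradient per step. We also prove a converse. Every odd, symmetric, non-overshooting function of a fixed number of sampled gradients fails to have an invariant law on some finite sum with average $x^4/4$. Ordinary taming and clipping fail at every stepsize on one sum of three convex functions.

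\medskip\noindent
\textbf{AMS subject classification:} Primary 65C30; Secondary 65C05, 60J22, 62L12.

\noindent
\textbf{Key Words:} Tamed SGLD; deterministic envelopes; unbiased estimation; stopping rules; invariant measure; transience.
\end{abstract}

\section{Introduction}

A tamed Langevin step divides a stochastic gradient by a number that is large when the gradient is large. There are two obvious sources for this number. It can be read from the sample, or it can be prescribed as a function of the state. Zhou and Chen \cite{ZC1} showed that the first choice changes the conditional mean of the step, and they proposed the second under the name of a deterministic envelope. The second choice requires knowledge of how large the gradients are at each point. A stochastic oracle does not report this, and \cite[Section 9]{ZC1} identifies it as the obstacle to implementation.

To fix notation, let the target be $\pi(\dd x)\propto e^{-\beta F(x)}\dd x$ on $\R^d$. Let $g=g(x,U)$ be an oracle with $\E g=\nabla F(x)$. Given a denominator $\psi$, such as $1+r/S$ or $\max(1,r/S)$, compare
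\begin{equation}\label{eq:two}
 \frac{g}{\psi(|g|)}\qquad\text{and}\qquad\frac{g}{D(x)},\quad D(x)=\E\,\psi(|g(x,U)|).
\end{equation}
The first vector is computable, but its mean can point the wrong way. The second has the right direction and is scaled to the actual size of the oracle at $x$. We call $D$ the ideal denominator. For a finite sum, evaluating it takes a full pass over the data.

This paper shows that the second vector can be emulated from samples alone. We construct a random vector $G$, using a random number $M$ of oracle calls at $x$, such that
\begin{equation}\label{eq:main}
 \E G=\frac{\nabla F(x)}{D(x)},\qquad
 \|G\|_q\le C_q\Big\|\frac{g}{D(x)}\Big\|_q\quad(q>1),\qquad
 \E M\le2+\log D(x).
\end{equation}
Here $\|\cdot\|_q$ is the $L^q$ norm and $C_q$ depends only on $q$. The only hypothesis on the oracle is $\E|g|<\infty$. The rule does not use the state, a growth exponent, a noise level or the size of the dataset.

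The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} proves \eqref{eq:main}. Theorem~\ref{thm:cost} shows that every rule with the first two properties has worst-case expected cost at least $(\log D)^{1-o(1)}$.

\item Theorems~\ref{thm:stable} and \ref{thm:consistent} give ergodicity, consistency and stationary cost $1+o(1)$ for the Langevin chain driven by $G$. They cover the polynomial class of \cite{ZC1} and convex finite sums of arbitrary growth. They also cover every finite sum for which \emph{some} deterministic envelope satisfies the quadratic Lyapunov condition. Theorem~\ref{thm:bias} gives first-order stationary bias for smooth Poisson observables.

\item Theorem~\ref{thm:nogo} shows that a fixed batch cannot replace the stopping rule. Take any sequence of odd, symmetric, non-overshooting functions of $k$ sampled gradients. There is one finite sum with average $x^4/4$ on which none of the corresponding chains has an invariant probability measure.

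\item Theorem~\ref{thm:convex} shows that convexity does not rescue ordinary taming or clipping. On one convex finite sum in the plane, both escape to infinity with positive probability, for every stepsize and every threshold.
\end{itemize}

\paragraph{Relation to existing schemes.}
Taming was introduced for SDEs in \cite{HJK} and applied to sampling in \cite{BDMS}. With stochastic gradients, TUSLA \cite{TUSLA} uses a denominator built from a known growth exponent. The envelopes of \cite{ZC1,ZC3} are also prescribed functions of the state, and \cite{ZC2} fits a proxy for one. Gradient-dependent taming is studied for optimization in \cite{ES}, and the bias of clipping in \cite{CWH,KHS}. Stochastic proximal Langevin methods \cite{SKR} stabilize convex components through a stronger oracle. The high-accuracy samplers of \cite{CCDR} also use a random number of stochastic gradients, but they need global smoothness and noise bounds. Table~\ref{tab} places the present rule among the tamed schemes.

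The coupling behind $G$ is not new. We observe that $\nabla F/D$ is the mean of the \emph{tamed} gradient under a size-biased oracle law. We then apply the debiasing method of Glynn and Rhee \cite{GR} and Jacob, O'Leary and Atchad\'e \cite{JOA} to an independent Metropolis chain. This coupling appears in \cite{MDDJ}, and \cite{DJKW} analyzes it for unbounded weights with higher moments. What we add is its use for taming, the two distribution-free bounds in \eqref{eq:main}, and the lower bound on the cost. Uniformity over laws is essential, because the oracle law escapes to infinity with $x$. Our negative results start from the rare-atom argument of Bahadur and Savage \cite{BS}, which is also used for sampling lower bounds in \cite{CCDR}.

\begin{table}[H]
\centering\small
\begin{tabularx}{\textwidth}{lXXX}
\toprule
Rule & Prior information & Conditional mean & Calls per step\\
\midrule
Sampled denominator & None & Shifted & One\\
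Deterministic envelope & Growth bound or proxy & Parallel to $\nabla F$ & One\\
Ideal denominator & None & $\nabla F/D$ & Whole dataset\\
Sequential taming & None & $\nabla F/D$ & $1+o(1)$ on average\\
\bottomrule
\end{tabularx}
\caption{Information and cost of tamed stochastic-gradient steps.}\label{tab}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:oracle} constructs the rule and bounds its cost from both sides. Section~\ref{sec:model} states the model. Sections~\ref{sec:stable} and \ref{sec:consistent} treat stability and stationary error. Section~\ref{sec:nogo} proves the instability results. Section~\ref{sec:discussion} discusses their scope.

\section{Sequential Transformations of the Oracle}\label{sec:oracle}

In this section the state is frozen. Thus $g$ is a random vector with law $P$ and $\E|g|<\infty$. We begin with the reason for using a random number of samples.

\begin{proposition}[A fixed batch forces a mean shift]\label{prop:shift}
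Let $t:(\R^d)^k\to\R^d$ be locally bounded, with $|t(v)|=o(|v|)$ as $|v|\to\infty$. Put $\Phi(P)=\int t\dd P^{\otimes k}$. If $\langle\Phi(P),\E_Pg\rangle\ge0$ for all finitely supported $P$, then $\Phi(P)=0$ for all such $P$.
\end{proposition}

\begin{proof}
Fix $w\in\R^d$ and let $P_\varepsilon=(1-\varepsilon)P+\varepsilon\delta_{w/\varepsilon}$. The new atom enters the batch with probability at most $k\varepsilon$, and then $|t|=o(1/\varepsilon)$. Hence $\Phi(P_\varepsilon)\to\Phi(P)$. This gives $\langle\Phi(P),\E_Pg+w\rangle\ge0$ for every $w$.
\end{proof}

The proposition applies to randomized and state-dependent rules, with $t$ the conditional mean of the output. It does not apply to stopping rules.

\subsection{The stopping rule}

A \emph{denominator} is a function $\psi:[0,\infty)\to[1,\infty)$ such that $\psi(r)$ and $r/\psi(r)$ are nondecreasing. Write
\[
 Y=\psi(|g|),\qquad h=g/Y,\qquad D=\E Y.
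\]
Since $\psi(r)\le\psi(1)\max(1,r)$, we have $D<\infty$. Let $g_0,g_1,\dots$ be independent draws from $P$, with corresponding $Y_t$ and $h_t$. Let $u_1,u_2,\dots$ be independent uniform variables on $(0,1)$.

\begin{definition}[Sequential taming]\label{def:rule}
Set
\[
 \tau=\min\{t\ge1:u_tY_0\le Y_t\}.
\]
Put $J_1=1$. For $t\ge2$, put $J_t=t$ if $u_tY_{J_{t-1}}\le Y_t$, and $J_t=J_{t-1}$ otherwise. The output is
\begin{equation}\label{eq:G}
 G=h_0+\sum_{t=1}^{\tau-1}(h_0-h_{J_t}).
\end{equation}
If $Y_0=1$, then necessarily $\tau=1$ and $G=g_0$, so no further sample is drawn. The number of oracle calls is $M=1+\tau\one\{Y_0>1\}$.
\end{definition}

The first term of \eqref{eq:G} is the ordinary tamed gradient. The sum repairs its mean. The rule stores only a fixed number of vectors.

\begin{example}[A two-point law]
Take $\psi(r)=\max(1,r)$. Let $g=z>1$ with probability $p$, and $g=-1$ otherwise. Then $D=1-p+pz$. The clipped mean $2p-1$ is negative for $p<1/2$, however large $z$ is. If $g_0=z$, then $\tau$ is geometric with mean $z/D$, and $G=2\tau-1$. Therefore $\E G=-1+2pz/D=\E g/D$. The mean of $\tau$ stays below $1/p$ as $z\to\infty$.
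\end{example}

\begin{theorem}[Emulation of the ideal denominator]\label{thm:main}
For every denominator and every integrable law $P$,
\begin{equation}\label{eq:mean}
 \E G=\frac{\E g}{D},\qquad \E M\le1+\PP(Y>1)+\log D.
\end{equation}
For every $q>1$, with $C_q=4(q+1)\big(\frac{2q-1}{q-1}\big)^{1/q}$,
\begin{equation}\label{eq:moments}
 \|G\|_q\le C_q\frac{\|g\|_q}{D},\qquad \|\tau\|_q\le C_q\frac{\|Y\|_q}{D}.
\end{equation}
\end{theorem}

The proof uses the functions
\[
 m(y)=\E\min(Y,y),\qquad \varphi(y)=y/m(y),\qquad y>0.
\]
The function $m$ is concave, equals $y$ on $(0,1]$, and increases to $D$. Its derivative is $\PP(Y>y)$ almost everywhere. Hence $\varphi$ is continuous and nondecreasing, equals $1$ on $(0,1]$, and tends to infinity. The next lemma says that the truncated mean $m(Y)$ is as good a normalizer as $D$ in every $L^q$ with $q>1$.

\begin{lemma}[Normalization by truncated means]\label{lem:hardy}
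Let $Z=\chi(|g|)$ with $\chi\ge0$ nondecreasing. For $q>1$,
\[
 \E[Z^q\varphi(Y)^q]\le\frac{2q-1}{q-1}\Big(\frac2D\Big)^q\,\E[Z^qY^q].
\]
\end{lemma}

\begin{proof}
For $t\ge1$ we have $\{\varphi>t\}=(y_t,\infty)$ with $\varphi(y_t)=t$. Thus
\begin{equation}\label{eq:weak}
 \PP(\varphi(Y)>t)=\PP(Y>y_t)\le m(y_t)/y_t=1/t.
\end{equation}
The bound $1/t$ is trivial for $t<1$.

Choose $y_*$ with $m(y_*)=D/2$. On $\{Y>y_*\}$ we have $\varphi(Y)\le2Y/D$. This event therefore contributes at most $(2/D)^q\E[Z^qY^q]$.

Let $z_*=\sup\{\chi(r):\psi(r)\le y_*\}$, with $\sup\emptyset=0$. By monotonicity, $Z\le z_*$ on $\{Y\le y_*\}$ and $Z\ge z_*$ on $\{Y>y_*\}$. On the first event $\varphi(Y)\le2y_*/D$, so \eqref{eq:weak} gives
\[
 \E[Z^q\varphi(Y)^q;Y\le y_*]\le z_*^q\int_0^{2y_*/D}qt^{q-2}\dd t
 =\frac q{q-1}\,z_*^q\Big(\frac{2y_*}D\Big)^{q-1}.
\]
On the other hand,
\[
 \E[Z^qY^q]\ge z_*^qy_*^{q-1}\,\E(Y-y_*)_+=z_*^qy_*^{q-1}D/2.
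\]
So $\{Y\le y_*\}$ contributes at most $\frac q{q-1}(2/D)^q\E[Z^qY^q]$. Add the two contributions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the cost. Given $g_0$, the time $\tau$ is geometric with mean $\varphi(Y_0)$. Since $\varphi'\le1/m$,
\[
 \E\tau=1+\int_1^\infty\varphi'(y)\PP(Y>y)\dd y\le1+\int_1^\infty\frac{m'(y)}{m(y)}\dd y=1+\log D.
\]
Now use $\E M=1+\E\tau-\PP(Y=1)$.

We next bound the moments. For $1\le t<\tau$ we have $Y_t<Y_0$. Hence $|g_t|<|g_0|$ and $|h_t|\le|h_0|$. It follows that
\begin{equation}\label{eq:dom}
 |G|\le2\tau|h_0|.
\end{equation}
Given $g_0$, the time $\tau$ is stochastically smaller than $1+\varphi(Y_0)\mathcal E$, where $\mathcal E$ is standard exponential. Since $\|\mathcal E\|_q\le q$, we get $\E[\tau^q\mid g_0]\le(q+1)^q\varphi(Y_0)^q$. Lemma~\ref{lem:hardy}, with $Z=|h|$ and with $Z=1$, proves \eqref{eq:moments}.

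It remains to compute the mean. Put $L_0=0$, and for $t\ge1$ update $L_t$ by the same recursion as $J_t$. Then $(g_{L_t})$ is a Markov chain started from $P$. It is reversible for
\[
 \nu(\dd g)=D^{-1}\psi(|g|)P(\dd g),
\]
because $Y\min(1,Y'/Y)=\min(Y,Y')$ is symmetric. Note that $\int h\dd\nu=\E g/D$.

Run a second copy from $\nu$, with the same proposals and uniforms. Consider the copy whose initial weight is larger. Until it accepts, every proposal has smaller weight, so it remains the heavier one. When it accepts, the other copy accepts too. This happens in finite time, so the law of $g_{L_n}$ tends to $\nu$ in total variation. Moreover $P\le D\nu$, and invariance preserves this bound. As $h\in L^1(\nu)$, we obtain $\E h_{L_n}\to\E g/D$.

By construction, $g_{J_t}$ has the law of $g_{L_{t-1}}$. For $t<\tau$ we have $L_t=0$. Also $L_\tau=J_\tau=\tau$: this is clear if $\tau=1$, and otherwise follows from $Y_{J_{\tau-1}}<Y_0$. Hence $L_t=J_t$ for $t\ge\tau$, and
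\[
 \E h_{L_n}=\E h_0+\sum_{t=1}^n\E[h_{L_t}-h_{J_t}]
 =\E\Big[h_0+\sum_{t=1}^{n\wedge(\tau-1)}(h_0-h_{J_t})\Big].
\]
The integrand is bounded by $2\tau|h_0|$, and $\E[\tau|h_0|]=\E[|g|/m(Y)]\le\E|g|$. Dominated convergence finishes the proof.
\end{proof}

\subsection{The logarithmic cost is nearly optimal}

A general sequential rule draws independent samples from $P$, may use auxiliary randomness, stops at a stopping time $M\ge1$, and returns a function $G$ of what it has seen.

\begin{theorem}[Cost lower bound]\label{thm:cost}
Let $d=1$, $\psi(r)=\max(1,r)$, $q>1$ and $K\ge1$. Suppose that a sequential rule satisfies $\E G=\E g/D$ and $\|G\|_q\le K\|g\|_q/D$ for every finitely supported law. Then there is $c=c(q,K)>0$ such that, for all large $D_*$,
\[
 \Lambda:=\sup_{P:\,D(P)\le D_*}\E_PM\ \ge\ c\,(\log D_*)^{q/(2q-1)}.
\]
If the moment bound holds for every $q>1$, with $K$ depending on $q$, then $\Lambda\ge(\log D_*)^{1-o(1)}$.
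\end{theorem}

\begin{proof}
We may assume $\Lambda\le\log D_*$. Put
\[
 \theta=1-1/q,\qquad\varepsilon=(16K\Lambda^\theta)^{-1},\qquad n=\lfloor\log_9(\varepsilon D_*)\rfloor.
\]
Then $n\ge\frac13\log D_*$ for large $D_*$. Choose an integer $\omega\ge4$ with $K(\Lambda/(\varepsilon\omega))^\theta\le1/4$. Let $t_j=\omega^j$ and $p_j=\varepsilon/t_j$. Starting from $P_0=\delta_1$, define for $1\le j\le n$
\[
 z_j=(-1)^j\frac{8D(P_{j-1})}{p_j},\qquad P_j=(1-p_j)P_{j-1}+p_j\delta_{z_j}.
\]
Let $P_j'$ be the same mixture with weight $1/t_j$ on $z_j$. All atoms have modulus at least one, so $D=\E|g|$. We have $D(P_j)\le9^j$ and $D(P'_j)\le9^j/\varepsilon\le D_*$. The mean identity gives
\begin{equation}\label{eq:alternate}
 (-1)^j\,\E_{P_j}G\ge7/9.
\end{equation}
If the atom $z$ of largest modulus has mass at least $p$, then $\E|g|^q\le|z|^{q-1}D\le p^{1-q}D^q$. Hence $\|G\|_q\le Kp^{-\theta}$.

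We split $\E_{P_j}G$ over three events. The first is that $M\le t_j$ and $z_j$ is not drawn. It contributes $\E_{P_{j-1}}[G(1-p_j)^M;M\le t_j]$. By H\"older's inequality, this differs from $\E_{P_{j-1}}G$ by at most
\[
 \E_{P_{j-1}}\big[|G|\min(1,M/t_j)\big]\le Kp_{j-1}^{-\theta}(\Lambda/t_j)^\theta\le1/4.
\]
The second event is that $M\le t_j$ and $z_j$ is drawn. There the likelihood ratio of $P_j$ to $P_j'$ is at most $\varepsilon(1-1/t_j)^{-t_j}\le4\varepsilon$. By Wald's identity, the event has $P'_j$-probability at most $\Lambda/t_j$. Its contribution is therefore at most $4\varepsilon Kt_j^\theta(\Lambda/t_j)^\theta=1/4$ in modulus.

By \eqref{eq:alternate}, the third event $\{M>t_j\}$ contributes at least $1$ in modulus. H\"older's inequality gives
\[
 \PP_{P_j}(M>t_j)\ge K^{-1/\theta}p_j.
\]
This event depends on the samples only through the first $t_j$ draws. Also $P_n\ge(1-2/(\omega t_j))P_j$. So its probability under $P_n$ is at least half as large. Finally,
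\[
 \Lambda\ge\sum_{j=1}^n(t_j-t_{j-1})\PP_{P_n}(M>t_j)\ge\tfrac14K^{-1/\theta}n\varepsilon.
\]
Thus $\Lambda^{1+\theta}\ge c'\log D_*$, and $1/(1+\theta)=q/(2q-1)$.
\end{proof}

\section{Model, Assumptions, and the Sequential Recursion}\label{sec:model}

Let $\nabla F$ be locally Lipschitz, and let $g(x,U)$ be a measurable unbiased oracle. Write
\[
 I(x)=\langle x,\nabla F(x)\rangle,\qquad\mu_q(x)=\|g(x,U)\|_q,\qquad
 \mathcal L=\beta^{-1}\Delta-\langle\nabla F,\nabla\rangle.
\]
Fix $\alpha\in(0,1/2)$. For $\eta\in(0,1]$ we take $S=\eta^{-\alpha}$ and $\psi(r)=\max(1,r/S)$. The ideal denominator is then
\begin{equation}\label{eq:D}
 D_\eta(x)=1+\eta^\alpha\,\E\big(|g(x,U)|-S\big)_+,\qquad
 \max(1,\mu_1/S)\le D_\eta\le1+\mu_1/S.
\end{equation}
This is the oracle average of the local hard envelope of \cite{ZC1}, with $|g|$ as growth indicator. The sequentially tamed chain is
\begin{equation}\label{eq:chain}
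 X_{n+1}=X_n-\eta\,G_{n+1}(X_n)+\sqrt{2\eta/\beta}\,\xi_{n+1}.
\end{equation}
Here $G_{n+1}(x)$ is a fresh output of Definition~\ref{def:rule} at $x$, and the $\xi_n$ are independent standard Gaussian vectors. We denote the kernel by $Q_\eta$. Whenever the first sampled gradient has norm at most $S$, the step is a plain SGLD step.

\begin{assumption}[Relative dissipativity]\label{ass:diss}
We have $\liminf_{|x|\to\infty}I(x)>d/\beta$ and
\[
 \ell:=\liminf_{|x|\to\infty}\frac{I(x)}{1+\mu_1(x)}\in(0,\infty].
\]
\end{assumption}

\begin{assumption}[Comparable moments]\label{ass:mom}
The function $\mu_1$ is locally bounded, and $\mu_2\le K(1+\mu_1)$ for some $K$.
\end{assumption}

Neither assumption limits the growth of the gradients, and the algorithm does not use $\ell$ or $K$. The first implies that $e^{-\beta F}$ is integrable. The second holds with $K=\sqrt N$ for every finite sum $F=N^{-1}\sum_if_i$ of $C^1$ functions, when $g=\nabla f_i$ with $i$ uniform. We give three classes of examples.

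\begin{example}[Polynomial growth]\label{ex:poly}
Suppose that, for some $r\ge0$ and $c>0$,
\begin{equation}\label{eq:poly}
 I(x)\ge c|x|^{r+2}-C,\qquad\mu_q(x)\le K_q(1+|x|^{r+1})
\end{equation}
holds with $q=2$. The drift, envelope and oracle assumptions of \cite{ZC1} imply this. Since $\mu_1\ge|\nabla F|\ge I/|x|$, both of our assumptions hold, with $\ell=\infty$.
\end{example}

\begin{example}[Convex finite sums]\label{ex:convex}
Let every $f_i$ be convex and $C^1$, and let $e^{-\beta F}$ be integrable. Then $F(x)\to\infty$ as $|x|\to\infty$. Maximizing the tangent inequality at $x$ over the ball of radius $R$ gives
\[
 \langle x,\nabla f_i(x)\rangle\ge R|\nabla f_i(x)|+f_i(x)-\max_{|y|\le R}f_i(y).
\]
Averaging gives $I\ge R\mu_1+F-C_R$ for every $R$. So both assumptions hold, with $\ell=\infty$.
\end{example}

\begin{example}[Finite sums that some envelope stabilizes]\label{ex:any}
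Consider a finite sum, any stepsize $\eta_0$, and any deterministic denominator $D_0(x)\ge1$. Suppose that the corresponding chain satisfies $\E_x|X_1|^2\le|x|^2-c$ outside a ball, for some $c>0$. Expanding the square, this says
\[
 2I\ge\eta_0\mu_2^2/D_0+(2d/\beta+c/\eta_0)D_0.
\]
Hence $I\ge d/\beta+c/(2\eta_0)$ and $I\ge(2d\eta_0/\beta)^{1/2}\mu_2$ outside the ball. So both assumptions hold.
\end{example}

\section{Lyapunov Stability and Invariant Measures}\label{sec:stable}

By \eqref{eq:moments}, \eqref{eq:D} and Assumption~\ref{ass:mom},
\begin{equation}\label{eq:uniform}
 |\nabla F|/D_\eta\le S,\qquad\|G(x)\|_2\le CS,\qquad\|\tau\|_2\le C,
\end{equation}
with $C$ independent of $x$ and $\eta$. These bounds give a generator expansion that is uniform on the whole space.

\begin{lemma}[Uniform one-step expansion]\label{lem:gen}
Let Assumption~\ref{ass:mom} hold. If $f\in C^4$ has derivatives of orders $2,3,4$ bounded by $B$, then for all $x$ and $\eta\in(0,1]$,
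\[
 \Big|\frac{Q_\eta f-f}{\eta}-\beta^{-1}\Delta f+\frac{\langle\nabla F,\nabla f\rangle}{D_\eta}\Big|(x)\le CB\eta^{1-2\alpha}.
\]
\end{lemma}

\begin{proof}
Let $Z=x+\sqrt{2\eta/\beta}\,\xi$, which is independent of $G$. Taylor's formula at $Z$, with \eqref{eq:mean} and \eqref{eq:uniform}, gives
\[
 Q_\eta f(x)=\E f(Z)-\eta\langle\E\nabla f(Z),\nabla F(x)\rangle/D_\eta(x)+O(B\eta^2S^2).
\]
Also $\E f(Z)=f(x)+\eta\beta^{-1}\Delta f(x)+O(B\eta^2)$ and $\E\nabla f(Z)=\nabla f(x)+O(B\eta)$. Use $|\nabla F|/D_\eta\le S$ and divide by $\eta$.
\end{proof}

We use Foster's criterion in the following form \cite[Theorems 11.3.4, 13.3.3 and 14.3.7]{MT}. Suppose that $Q$ is irreducible and aperiodic, and that $QV\le V-c+C\one_A$ for a small set $A$, a constant $c>0$, and a finite $V\ge0$ bounded on $A$. Then $Q$ has a unique invariant probability $\varpi$, and the chain converges to it in total variation from every point. Moreover, $QV'\le V'-f_1+f_2$ with finite $V',f_1,f_2\ge0$ implies $\varpi(f_1)\le\varpi(f_2)$.

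\begin{theorem}[Stability without a prescribed envelope]\label{thm:stable}
Let Assumptions~\ref{ass:diss} and \ref{ass:mom} hold. For all small $\eta$, and for all $\eta\in(0,1]$ if $\ell=\infty$, the chain \eqref{eq:chain} has a unique invariant probability $\pi_\eta$. It converges to $\pi_\eta$ in total variation from every starting point. There are constants $R_0$, $C$ and $\rho<1$ such that, for small $\eta$,
\begin{equation}\label{eq:tight}
 \pi_\eta(|x|\ge2^jR_0)\le\rho^j+C\eta^{1-2\alpha},\qquad j\ge0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:uniform}, $|G|\le2CS$ with probability at least $3/4$. So the transition density is bounded below on bounded subsets of $\R^d\times\R^d$. The chain is irreducible and aperiodic, and balls are small.

Outside a ball, $D_\eta/I\le1/I+\mu_1/(SI)$. By Assumption~\ref{ass:diss} there are $\varepsilon>0$ and $R_0\ge1$ such that, for small $\eta$,
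\begin{equation}\label{eq:inward}
 I(x)/D_\eta(x)\ge d/\beta+\varepsilon,\qquad|x|\ge R_0.
\end{equation}
For $V=|x|^2$, Lemma~\ref{lem:gen} gives
\[
 Q_\eta V-V\le\eta\big(2d/\beta-2I/D_\eta+C\eta^{1-2\alpha}\big).
\]
Foster's criterion therefore applies for small $\eta$. If $\ell=\infty$, then $I/D_\eta\ge I/(1+\mu_1)\to\infty$, so it applies for every $\eta\le1$.

For the tail bound, take a smooth convex $\chi$ with $\chi=0$ on $[0,1]$ and $\chi'=1$ on $[4,\infty)$. For $R\ge R_0$ let $V_R=R^2\chi(|x|^2/R^2)$. Its derivatives of orders $2,3,4$ are bounded uniformly in $R$. Lemma~\ref{lem:gen} and \eqref{eq:inward} give
\[
 \eta^{-1}(Q_\eta V_R-V_R)\le-2\varepsilon\one\{|x|\ge2R\}+C\one\{R\le|x|<2R\}+C\eta^{1-2\alpha}.
\]
With $p(R)=\pi_\eta(|x|\ge R)$, we obtain $(C+2\varepsilon)p(2R)\le Cp(R)+C\eta^{1-2\alpha}$. Iteration proves \eqref{eq:tight}.
\end{proof}

\section{Stationary Consistency, Cost, and Residuals}\label{sec:consistent}

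We next identify the limit of $\pi_\eta$. We also show that the additional oracle calls are negligible in stationarity.

\begin{theorem}[Consistency at unit cost]\label{thm:consistent}
Under Assumptions~\ref{ass:diss} and \ref{ass:mom}, the expected cost $\E_xM$ is bounded uniformly in $x$ and $\eta$. As $\eta\downarrow0$,
\[
 \pi_\eta\Rightarrow\pi,\qquad\int\E_xM\,\pi_\eta(\dd x)\to1.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:tight}, the measures $\pi_\eta$ are tight along any sequence $\eta\downarrow0$. Let $\pi_*$ be a limit point and let $f\in C_c^\infty$. Since $D_\eta\to1$ locally uniformly, Lemma~\ref{lem:gen} shows that $(Q_\eta f-f)/\eta\to\mathcal Lf$ uniformly on $\R^d$. Invariance gives $\int\mathcal Lf\dd\pi_*=0$.

By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, a probability with this property is the marginal of a stationary solution of the martingale problem for $\mathcal L$. That problem is well posed, because $\nabla F$ is locally Lipschitz and $I\ge0$ outside a ball. The Langevin diffusion is nondegenerate, so $\pi$ is its only invariant probability. Hence $\pi_*=\pi$.

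Finally, the Cauchy--Schwarz inequality and \eqref{eq:uniform} give
\begin{equation}\label{eq:cost}
 \E_xM-1\le C\,\PP(|g(x,U)|>S)^{1/2}\le C\min(1,\mu_1(x)/S)^{1/2}.
\end{equation}
The right side is bounded and tends to zero locally uniformly. Tightness gives the last claim.
\end{proof}

For a rate we use the Poisson-equation method of \cite{MST}. As in \cite{ZC1}, regularity of the Poisson solution is a hypothesis. We assume four derivatives in order to reach first order.

\begin{theorem}[First-order stationary bias]\label{thm:bias}
Suppose that \eqref{eq:poly} holds for every $q$. Let $\mathcal Lu=H-\pi(H)$, where $u\in C^4$ and its derivatives up to order four grow at most polynomially. Then, for every $p$ and all $\eta\in(0,1]$,
\[
 |\pi_\eta(H)-\pi(H)|\le C\eta,\qquad\int\E_xM\,\pi_\eta(\dd x)\le1+C'_p\eta^p.
\]
\end{theorem}

\begin{proof}
Let $W$ be the increment of \eqref{eq:chain} from $x$. As in Example~\ref{ex:poly}, $\mu_q\le C(1+\mu_1)$ for each $q$. So \eqref{eq:moments} gives $\|G\|_q\le CS$, and hence $\|W\|_q\le C\sqrt\eta$. Also $I/D_\eta\ge c|x|$ outside a fixed ball. For integers $j\ge1$, Taylor's formula yields
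\[
 \E|x+W|^{2j}-|x|^{2j}\le-2j\eta|x|^{2j-2}\frac I{D_\eta}+C\eta(1+|x|^{2j-2})
 \le-c\eta|x|^{2j-1}+C\eta.
\]
Thus every moment of $\pi_\eta$ is bounded uniformly in $\eta$.

Write $O_*$ for bounds that hold up to a polynomial in $|x|$. By \eqref{eq:moments}, $\|G\|_q=O_*(1)$. By \eqref{eq:D}, $D_\eta-1\le\mu_q^q/S^q=O_*(\eta)$ when $q\ge1/\alpha$. Therefore
\[
 \E W=-\eta\nabla F+O_*(\eta^2),\qquad\E WW^\top=2\eta\beta^{-1}\mathrm{Id}+O_*(\eta^2).
\]
The tensor $\E W^{\otimes3}$ is $O_*(\eta^2)$, because $\xi$ is symmetric and independent of $G$. The fourth-order Taylor remainder of $u$ is also $O_*(\eta^2)$. Hence $(Q_\eta u-u)/\eta-\mathcal Lu=O_*(\eta)$. Integration against $\pi_\eta$ proves the first claim. The second follows from \eqref{eq:cost} and $\PP(|g|>S)\le\mu_q^q/S^q$ with $q$ large.
\end{proof}

\section{Instability of Fixed-Batch Taming}\label{sec:nogo}

Proposition~\ref{prop:shift} shows that a fixed batch shifts the mean somewhere. This alone does not exclude stability. A rule could be linear on long ranges of gradient sizes, and each such range is a barrier against escape. We now show that these barriers are always outweighed.

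\subsection{General rules on the quartic target}

A \emph{$k$-sample rule} is a Borel function $T:\R^k\to\R$ that is locally bounded, odd, and symmetric in its arguments. Given $s>0$ and a finite sum on $\R$, it defines the chain
\begin{equation}\label{eq:fixed}
 X_{n+1}=X_n-T\big(f'_{i_1}(X_n),\dots,f'_{i_k}(X_n)\big)+s\xi_{n+1}.
\end{equation}
The indices are independent, uniform, and redrawn at each step. The stepsize is absorbed into $T$.

\begin{theorem}[No fixed batch is enough]\label{thm:nogo}
For every $k$ there are $N$, $C$ and $\delta>0$ with the following property. Let $(T_l,s_l)_{l\ge1}$ be any sequence of $k$-sample rules and noise levels such that
\begin{equation}\label{eq:tame}
 \limsup_{|v|_\infty\to\infty}\frac{|T_l(v)|}{|v|_\infty^{1/3}}<\delta\qquad\text{for each }l.
\end{equation}
Then there are smooth $f_1,\dots,f_N$ with
\[
 \frac1N\sum_if_i(x)=\frac{x^4}4,\qquad|f_i'(x)|\le C(1+|x|^3),
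\]
for which none of the chains \eqref{eq:fixed} has an invariant probability measure.
\end{theorem}

Condition \eqref{eq:tame} is what we mean by non-overshooting. It asks that gradients of size $|x|^3$ produce steps that are a small multiple of $|x|$, as in the effective-linearity bound of \cite{ZC1}. Every bounded rule satisfies it. The sequence may be one scheme run at stepsizes tending to zero. The dataset satisfies \eqref{eq:poly} with $r=2$, so sequential taming is ergodic on it for every $\eta\in(0,1]$.

We fix the constants first. Let
\[
 a=\frac{k!}{32(2k)^k},\qquad b=2\log\big(2(2k)^k\big).
\]
Choose an integer $m\ge3$ so large that $\varepsilon=8^{2-m}$ satisfies
\begin{equation}\label{eq:m}
 (a+b)k\varepsilon/a\le a2^{-m-2}.
\end{equation}
In particular $k\varepsilon\le a\le1/64$. Put $N=k!\,8^m$, $C=8^{m+1}$ and $\delta=a2^{-m-3}$. Let $\mathcal O$ be the convex set of Borel maps $\gamma:\R\to\R^N$ with $N^{-1}\sum_i\gamma_i(x)=x^3$ and $|\gamma_i(x)|\le C(1+|x|^3)$. Each $\gamma\in\mathcal O$ defines a chain \eqref{eq:fixed}, with $\gamma_i$ in place of $f_i'$. Write $\mathcal I_j=[2^j,2^{j+1})$.

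\begin{lemma}[Escape for one rule]\label{lem:escape}
Let $T\not\equiv0$ be a $k$-sample rule satisfying \eqref{eq:tame}, and let $s>0$. There is $\gamma\in\mathcal O$, polynomial on each $\mathcal I_j$, with the following property for all large $j_1$. From every $x>2^{j_1}$, the chain stays in $[2^{j_1},\infty)$ forever with positive probability.
\end{lemma}

\begin{proof}
Let $B_j=\sup\{|T(v)|:|v|_\infty\le8^j\}$. For large $j$ we have $0<B_j\le\delta2^j$. Call $j$ \emph{good} if $k\varepsilon B_{j+m}\le4aB_j$, and \emph{bad} otherwise. For large $j$ and $x\in\mathcal I_j$ we specify the law of the sampled gradient. Its weights will be multiples of $1/N$, and $\gamma(x)$ lists its atoms with multiplicity. Elsewhere we set $\gamma_i(x)=x^3$. Let $Z$ denote the step $-T(\cdots)$, and let $W=Z+s\xi$.

\emph{Step 1: good scales.} Let $\Phi(P)=\int T\dd P^{\otimes k}$. For $v\in\R^k$, let $P_A$ be the empirical law of $(v_i)_{i\in A}$. Symmetry and inclusion--exclusion give
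\[
 k!\,T(v)=\sum_{\emptyset\ne A\subset\{1,\dots,k\}}(-1)^{k-|A|}|A|^k\Phi(P_A).
\]
Choose $v$ with $|v|_\infty\le8^j$ and $|T(v)|\ge B_j/2$. Then $|\Phi(P_A)|\ge16aB_j$ for some $A$. Since $T$ is odd, either $P_A$ or its reflection is a law $P$ with $\Phi(P)\le-16aB_j$.

On a good block use the law $(1-\varepsilon)P+\varepsilon\delta_{z(x)}$, where $z(x)$ makes the mean equal to $x^3$. Then $|z(x)|\le9\cdot8^j/\varepsilon\le8^{j+m}$. The added atom enters the batch with probability at most $k\varepsilon$. Hence $|Z|\le B_{j+m}$, and
\begin{equation}\label{eq:good}
 \E Z\ge8aB_j-k\varepsilon B_{j+m}\ge4aB_j,\qquad
 \E Z^2\le B_j^2+k\varepsilon B_{j+m}^2\le2B_jB_{j+m}.
\end{equation}
If $(B_j)$ is bounded, all large $j$ are good. The steps $Z$ are then bounded, and their means are bounded below by a positive constant. For small $\lambda>0$, the process $e^{-\lambda X_n}$ is a supermartingale until it leaves $[2^{j_1},\infty)$, and the lemma follows. From now on assume $B_j\to\infty$.

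For good $j$ put $r_j=a/B_{j+m}$. Use $e^{-t}\le1-t+t^2$ for $|t|\le1$, together with \eqref{eq:good}. For large $j$ this gives
\begin{equation}\label{eq:expgood}
 \E e^{-r_jW}\le\exp(-2ar_jB_j+r_j^2s^2/2)\le\exp(-ar_jB_j).
\end{equation}

\emph{Step 2: bad scales.} Choose $v$ with $|v|_\infty\le8^{j+m}$ and $-T(v)\ge B_{j+m}/2$. Give mass $1/(2k)$ to each $v_i$. Give mass $1/2$ to the point that makes the mean equal to $x^3$. All atoms have modulus at most $8^{j+m+1}$. The batch equals $v$ with probability at least $(2k)^{-k}$. With $r_j=-b/B_{j+m}$, we get
\begin{equation}\label{eq:expbad}
 \E e^{-r_jW}\ge(2k)^{-k}e^{b/2}=2.
\end{equation}

Put $u_j(w)=(1-e^{-r_jw})/r_j$. By \eqref{eq:expgood} and \eqref{eq:expbad}, $\E u_j(W)$ is at least $aB_j/2$ on a good block and at least $1/|r_j|$ on a bad one. So there is $j_0$ such that, for all $j\ge j_0-1$ and $x\in\mathcal I_j$,
\begin{equation}\label{eq:both}
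 \E u_j(W)\ge1,\qquad|r_j|\le1,\qquad|Z|\le B_{j+m+1}\le2^{j-2}.
\end{equation}

\emph{Step 3: good scales outweigh bad ones.} Define a continuous function $\Psi$ on $[2^{j_0},\infty)$ by $\Psi(2^{j_0})=0$ and $\Psi'=\min(r_{j-1},r_j,r_{j+1})$ on $\mathcal I_j$. Then $\Psi(x)\le x$. Since $(B_j)$ is nondecreasing, on $\mathcal I_j$ we have
\[
 \Psi'\ge\frac a{B_{j+m+1}}-\sum_{i\text{ bad},\ |i-j|\le1}\frac{a+b}{B_{i+m}}.
\]
For bad $i$, we have $1/B_{i+m}<k\varepsilon/(4aB_i)$. Put $w_i=2^i/B_i$, so that $w_i\ge1/\delta$ for large $i$. For $x\in\mathcal I_J$, integration and \eqref{eq:m} give
\begin{align*}
 \Psi(x)&\ge a2^{-m-1}\sum_{i=j_0+m+1}^{J+m}w_i-\frac{(a+b)k\varepsilon}a\sum_{i=j_0-1}^{J+1}w_i\\
 &\ge a2^{-m-2}\sum_{i=j_0+m+1}^{J+m}w_i-O(1)\ \ge\ 2J-O(1).
\end{align*}
Therefore $V(x)=\int_{\max(x,2^{j_0})}^\infty e^{-\Psi(y)}\dd y$ is bounded. It is positive, and it is strictly decreasing on $[2^{j_0},\infty)$.

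\emph{Step 4: a supermartingale.} Let $x\in\mathcal I_j$ with $j>j_0$, and let $|w|\le2^{j-1}$. Between $x$ and $x+w$ we have $\Psi'\le r_j$. For either sign of $w$, this gives
\[
 V(x)-V(x+w)\ge e^{-\Psi(x)}u_j(w).
\]
By \eqref{eq:both}, the event $|W|>2^{j-1}$ forces $|s\xi|>2^{j-2}$. Also $|u_j(w)|\le|w|e^{|w|}$. So both the probability of this event and the integral of $|u_j(W)|$ over it are $O(e^{-c4^j})$, for some $c>0$. For large $j$, we conclude that
\[
 V(x)-\E V(x+W)\ge\tfrac12\exp(-2^{j+1})-O(e^{-c4^j})\ge0.
\]
By optional stopping, the chain started at $x>2^{j_1}$ ever falls below $2^{j_1}$ with probability at most $V(x)/V(2^{j_1})<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Let $\sigma=\min\{n\ge1:|X_n|\le1\}$, and let $X_0$ be uniform on $[2,3]$. Fix one rule, a smooth $\gamma\in\mathcal O$, and numbers $R\ge3$ and $L$. We claim that there are $R'>R+1$ and a smooth $\gamma'\in\mathcal O$, equal to $\gamma$ on $(-\infty,R]$, such that $\E\sigma>L$ for every element of $\mathcal O$ that agrees with $\gamma'$ on $(-\infty,R']$.

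If $T\equiv0$, the chain is a centered random walk, so $\E\sigma=\infty$ and the claim is clear. Otherwise take $j_1$ large, with $2^{j_1}>R+1$. Let $\gamma^\circ$ equal $\gamma$ below $2^{j_1}$, and equal the map of Lemma~\ref{lem:escape} from there on. For $\gamma^\circ$ we have $\PP(\sigma=\infty)>0$. So $\E\min(\sigma,t)>L+1$ for some integer $t$.

The laws of $X_0,\dots,X_t$ have densities. Hence we can choose a large $R'$, not a power of two, and a small open neighborhood $A\subset(R,R')$ of the powers of two in $[2^{j_1},R']$, such that the chain visits $A\cup(R',\infty)$ by time $t$ with probability less than $1/t$. Any change of $\gamma^\circ$ on this set changes $\E\min(\sigma,t)$ by less than $1$. Take a smooth $\chi:\R\to[0,1]$ that equals $1$ off this set and vanishes near every discontinuity of $\gamma^\circ$. Then $\gamma_i'=\chi\gamma_i^\circ+(1-\chi)x^3$ proves the claim.

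Apply the claim successively to all pairs $(l,L)$ of positive integers, each time using the previous $R'$ as the new $R$. The maps stabilize on bounded sets. Their limit is a smooth $\gamma\in\mathcal O$ for which $\E\sigma=\infty$ under every $(T_l,s_l)$. Put $f_i(x)=\int_0^x\gamma_i$.

From each $x\in[-1,1]$, the transition density is bounded below on $[2,3]$. Hence $\E_x\sigma=\infty$. An invariant probability $\varpi$ would charge $[-1,1]$, and Kac's formula would give $\int_{[-1,1]}\E_x\sigma\,\varpi(\dd x)\le1$. This is a contradiction.
\end{proof}

\subsection{Ordinary taming on a convex sum}

The components in Theorem~\ref{thm:nogo} need not be convex. For the two standard denominators there is an explicit convex example. Two large gradients nearly cancel after normalization, and a small third gradient then decides the motion. On $\R^2$ let
\begin{equation}\label{eq:example}
 f_0(x,y)=-x,\qquad f_\pm(x,y)=\frac{x^2+y^2}2+\int_0^\infty(x\pm ty-t^3)_+^3\dd t.
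\end{equation}
These functions are convex and $C^2$, with polynomial growth. Their average is strongly convex. Let $g$ be the gradient of one of them, chosen uniformly.

\begin{theorem}[Escape at every stepsize]\label{thm:convex}
Let $\psi(r)=1+r/S$ or $\psi(r)=\max(1,r/S)$. For all $\eta,S,\beta>0$ and every starting point, the chain
\[
 X_{n+1}=X_n-\eta\,\frac{g}{\psi(|g|)}+\sqrt{2\eta/\beta}\,\xi_{n+1}
\]
for \eqref{eq:example} tends to infinity with positive probability. In particular, it has no invariant probability measure.
\end{theorem}

\begin{proof}
Let $\Omega=\{x\ge1,\ |y|\le x^{2/3}\}$ and $u=yx^{-2/3}$. Rescaling $t$ by $x^{1/3}$ gives
\[
 \partial_xf_\pm=x+3x^{7/3}\!\int_0^\infty\!(1\pm tu-t^3)_+^2\dd t,\qquad
 \partial_yf_\pm=y\pm3x^{8/3}\!\int_0^\infty\! t(1\pm tu-t^3)_+^2\dd t.
\]
For $|u|\le1$, both integrals lie between two positive constants. So, as $x\to\infty$ in $\Omega$,
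\[
 \frac{\nabla f_\pm}{\psi(|\nabla f_\pm|)}=\big(O(x^{-1/3}),\ \pm S+O(x^{-2/3})\big).
\]
The tamed gradient of $f_0$ is $(-1/\psi(1),0)$. Hence, for large $x$ in $\Omega$, the mean increment has first coordinate at least $v=\eta/(6\psi(1))$ and second coordinate $O(x^{-2/3})$.

The martingale part $\mathcal M_n$ of the chain has uniformly sub-Gaussian increments. By Azuma's inequality and a union bound, there is $A$, independent of the starting point, such that
\[
 \PP\big(|\mathcal M_n|\le A+n^{3/5}\text{ for all }n\big)\ge1/2.
\]
Work on this event. Write $X_n=(x_n,y_n)$, start with $|y_0|\le1$, and put $a_n=x_0+vn$. Suppose that $X_j\in\Omega$ and $x_j\ge a_j/2$ for all $j<n$. If $x_0$ is large enough, independently of $n$, then
\[
 x_n\ge a_n-A-n^{3/5}\ge a_n/2,\qquad
 |y_n|\le1+A+n^{3/5}+O(a_n^{1/3})\le(a_n/2)^{2/3}.
\]
By induction $x_n\to\infty$. This set of starting points is reached in one step with positive probability from anywhere. A stationary chain tends to infinity with probability zero, so no invariant probability exists.
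\end{proof}

By Example~\ref{ex:convex}, sequential taming is ergodic on \eqref{eq:example} for every $\eta\in(0,1]$. It differs from clipping only by the sum in \eqref{eq:G}.

\section{Discussion}\label{sec:discussion}

A deterministic envelope preserves the direction of the drift and limits the size of the step. Theorem~\ref{thm:main} shows that both effects can be obtained from oracle samples, with no envelope supplied. The price is a random batch size. The step is controlled in $L^q$ and is not bounded pathwise. As with a deterministic envelope, a rare outlier that barely affects $D$ is not suppressed.

The negative results have a definite scope. Proposition~\ref{prop:shift} covers randomized and state-dependent rules, but it concerns only the mean. Theorem~\ref{thm:nogo} concerns the invariant law, but it covers deterministic rules that use neither the state nor the past. We have not determined what fixed-batch rules with memory can achieve. For a single moment order $q$, there is also a gap between the cost exponents $q/(2q-1)$ and $1$.

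\end{document}
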